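# A minimum time selection principle for penalized reflecting boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau–Yosida approximations of a Mayer problem with reflecting boundary. The cost is assumed to have a unique, noncritical minimizer on the state set, which can be reached with time to spare. Every trajectory ending at that point is then optimal. We show that the approximations select trajectories which join a distinguished terminal arc in minimum time $\tau$. The approximating value exceeds its minimum over the initial states by $e^{-n(T-\tau)+o(n)}$, where $n$ is the penalty parameter and $T$ the horizon. This is proved for nonlinear dynamics, at smooth boundary points and at vertices of convex sets, under local controllability and nondegeneracy assumptions. For smooth sets and fully controllable dynamics, we also show that a weak limit of the approximating costates is either bounded away from zero or null. In the regime above it is null, and a renormalization gives a nonvanishing costate on $[0,\tau)$.

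**Mathematics Subject Classification.** 34A60, 49J45, 49K15, 49K40, 93C70.

**Keywords.** Boundary reflection, Moreau–Yosida approximation, Selection of optimal trajectories, Minimum time, Degenerate costates.

## 1. Introduction

Let $K\subset\mathbb R^N$ be a compact proximal retract, and fix $x\in K$ and $T>0$. We study the reflected control system

$$y'(t)\in f(y(t),u(t))-N_K(y(t)),\qquad y(t)\in K,\qquad y(0)=x,\tag{1}$$

and the problem $(\mathcal P)$ of minimizing $g(y(T))$ over its trajectories. Serea [13] approaches $(\mathcal P)$ through the problems $(\mathcal P_n)$ in which the dynamics is replaced by

$$y'(t)=f(y(t),u(t))-n\big(y(t)-\Pi y(t)\big),\tag{2}$$

where $\Pi$ is the projection onto $K$. She then takes a weak $L^2$ limit of the costates $p_n$ of $(\mathcal P_n)$.

In a half-plane example [13, Remark 5.1], one component of $p_n$ is exponentially small. It disappears in the limit, yet it determines a component of the control. Serea suggests using the approximating system to obtain hints on the control that should be chosen. We ask where these hints lead: *when $(\mathcal P)$ has many solutions, which of them are limits of solutions of $(\mathcal P_n)$?*

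We answer this question when $g$ has a unique minimizer $v$ on $K$, with $\nabla g(v)\ne0$, and $v$ can be reached before time $T$. The answer is given by a minimum time problem which does not appear in the data.

Let us describe the mechanism. A trajectory of (2) gains an amount of order $1/n$ by pressing against the boundary. Its depth of penetration forgets the past at rate $n$, so a failure to press at time $t$ costs about $e^{-n(T-t)}$. It therefore pays to start pressing as early as possible. But pressing as hard as possible also dictates the tangential velocity, and so determines a single arc $\gamma$ ending at $v$. Under the assumptions of Section 2.3, the limit trajectories reach the moving point $\gamma(t)$ in minimum time and then follow it. In Example 5.1 the system starts at $v$ and could rest there, but the selected trajectory leaves $v$ and comes back.

Maximum principles for (1) have been developed considerably since [13]. We refer to [5, 1, 10] for smooth sets and to [7, 4, 6] for nonsmooth ones. These conditions hold for every optimal process in their scope, so they do not decide which process is selected. Arroud and Colombo [1] test their conditions on a variant of Serea's example. Their approximating cost includes a term that forces convergence to a prescribed optimal control. The two half-plane examples motivated our question, but they are not instances of our theorems, since their costs have no minimizer on $K$.

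Selection of minimizers by an approximation scheme is a classical theme in optimization; see [2] and, for the exponential penalty in linear programming, [9]. The role of a terminal layer in singularly perturbed Mayer problems goes back to [11]. The minimum time problem for sweeping processes is studied in its own right in [12]. We know of no earlier result that connects it with (2), or that identifies the trajectories selected by (2) in this regime.

Section 2 contains the assumptions and Section 3 the results. Section 4 analyzes the approximating trajectories near $\gamma$. The proofs are completed in Section 5.

**Notations.** $B$ is the closed unit ball, $d_K$ is the distance to $K$, and $\beta^+=\max(\beta,0)$. The letters $c,C$ denote positive constants independent of $n$, and $a\asymp b$ means $cb\le a\le Cb$. The integer $n$ is always large, and results about sequences apply also to subsequences.

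## 2. Setting of the problem

### 2.1. Assumptions

That $K$ is a proximal retract means that $\Pi$ is single-valued near $K$. Then $\Pi$ is Lipschitz near $K$, and $N_K$ has convex values and a closed graph [13, Section 4.1]. Controls are measurable maps from $[0,T]$ to a compact set $U\subset\mathbb R^m$. We always assume:

**[A1]** $f$ and $f_y$ are continuous, $|f|\le M$, $|f_y|\le L$, and the sets $F(y):=f(y,U)$ are convex.

**[A2]** $g$ is of class $C^1$.

For each control, (1) has exactly one solution, and these solutions form a compact set for uniform convergence [13, Section 2.2].

### 2.2. The approximating problems

Set $K_n:=K+\frac MnB$. Outside $K$, solutions of (2) satisfy $d_K(y)'\le M-nd_K(y)$. Hence $K_n$ is invariant, and speeds in $K_n$ are at most $2M$. On $K_n$, the penalty in (2) is the gradient of the Moreau–Yosida regularization of $Md_K$. For $M=1$ this is the penalty of [13].

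For $\xi\in K_n$, let $V_n(\xi)$ be the minimum of $g(y(T))$ over the trajectories of (2) starting at $\xi$. The value of $(\mathcal P_n)$ is $V_n(x)$. We put

$$m_n:=\min_{K_n}V_n .$$

All these minima are attained, by Filippov's theorem.

**Lemma 2.1.** *Let $(y_n,u_n)$ be processes of (2) starting at $x$. Along a subsequence, $y_n\to y$ uniformly and $f(y_n,u_n)\rightharpoonup f(y,u)$ in $L^2$, where $(y,u)$ is a process of (1). If all the $u_n$ equal one control $u$, the whole sequence converges to the corresponding solution of (1).*

*Proof.* We have $n(y_n-\Pi y_n)\in N_K(\Pi y_n)\cap MB$. The first assertion follows from Ascoli's theorem, the convergence theorem for upper semicontinuous convex-valued maps [3] and Filippov's selection lemma. The second follows from uniqueness in (1). □

By the nonsmooth maximum principle [8, Theorem 5.2.1], a process $(y,u)$ of (2) which is optimal for its initial state has a *costate*. This is an absolutely continuous function $p$ such that, for a.e. $t$,

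$$p'\in-f_y(y,u)^{\top}p+n\,\partial(I-\Pi)(y)^{\top}p,\qquad p(T)=\nabla g(y(T)),\tag{3}$$

$$\langle p,f(y,u)\rangle=\min_{\varphi\in F(y)}\langle p,\varphi\rangle .\tag{4}$$

Here $\partial$ is Clarke's generalized Jacobian. A costate that vanishes at one time vanishes identically.

### 2.3. The terminal arc

The selection principle requires the following assumption.

**[A3]** $g$ has a unique minimizer $v$ on $K$, and $\nabla g(v)\neq0$.

Thus $v\in\partial K$. We consider two geometries.

**[S]** *(Smooth point.)* In an open set $O\ni v$, the set $K$ lies on one side of the $C^2$ hypersurface $S=\partial K\cap O$, with outer unit normal $\nu$. Moreover:

1. $0\in F(y)$ for $y\in K\cap O$.
2. For $z\in S$, the maximum $h(z)$ of $\langle\nu(z),\cdot\rangle$ on $F(z)$ is positive. It is attained at a single point $w(z)$, which is locally Lipschitz in $z$.
3. The tangential part $a(z):=w(z)-h(z)\nu(z)$ is interior, relative to the tangent space $T_zS$, to the orthogonal projection of $F(z)$ onto $T_zS$.
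4. The solution of $\gamma'=a(\gamma)$, $\gamma(T)=v$, exists in $S$ on $[0,T]$.

**[V]** *(Vertex.)* $K$ is convex and $0\in\operatorname{int}F(v)$. Let $Q$ be the closure of the set of all values taken on $[0,T]$ by the solutions of

$$q'=-f_y(v,u(t))^{\top}q,\qquad q(T)=-\nabla g(v),\tag{5}$$

as $u$ ranges over the controls. Every $q\in Q$, and every maximizer of $\langle q,\cdot\rangle$ on $F(v)$, lies in $\operatorname{int}N_K(v)$. In this case we set $\gamma\equiv v$.

In both cases $\gamma$ solves the inclusion in (1). We call it the *terminal arc*.

**Definition 2.2.** The *capture time* is

$$\tau:=\min\{t\in[0,T]\mid y(t)=\gamma(t)\text{ for some trajectory $y$ of (1)}\},$$

with $\tau=+\infty$ if there is no such $t$.

**Remark 2.3.** Let $K$ be the closure of a bounded $C^2$ domain, and let $f=f_0(y)+G(y)u$ with $u\in B$. Suppose that $f_0,G$ are $C^1$, $G$ is invertible, and $0\in\operatorname{int}F$ on $K$. Then [S] holds with $S=\partial K$ and

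$$w=f_0+\frac{GG^\top\nu}{|G^\top\nu|}.$$

Item 3 holds because the ellipsoid $F(z)$ has only one supporting hyperplane at $w(z)$.

For these systems, $\tau<T$ as soon as $v$ can be reached before time $T$. Indeed, one can use the spare time to run slowly backwards along a short piece of $\gamma$, and then wait. In general, $\tau>0$ just means that $x\ne\gamma(0)$.

## 3. Main results

In this section, $(y_n,u_n)$ is any optimal process of $(\mathcal P_n)$ and $p_n$ is any associated costate.

**Theorem 3.1.** *Assume [A1]–[A3], either [S] or [V], and $0<\tau<T$.*

(i) *We have*

$$\lim_{n\to\infty}\frac1n\log\big(V_n(x)-m_n\big)=-(T-\tau).$$

(ii) *The trajectories $y_n$ converge to $\gamma$ uniformly on $[\tau,T]$. Thus every cluster point of $(y_n)$ is a trajectory of (1) that joins $\gamma$ in minimum time and then follows it. If the time-optimal trajectory on $[0,\tau]$ is unique, the whole sequence converges.*

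(iii) *For each $s\in(\tau,T)$, we have $|p_n(t)|\asymp e^{-n(T-t)}$ on $[s,T]$. Under [S], also $p_n/|p_n|\to-\nu(\gamma)$ uniformly on $[s,T]$.*

By (i), the values at two initial states with capture times in $(0,T)$ differ by less than any power of $1/n$. An expansion in powers of the penalty parameter therefore cannot detect $\tau$.

The next result describes the costates on the whole time interval. Its first two parts do not use [A3].

**Theorem 3.2.** *Assume [A1] and [A2]. Let $K$ be the closure of a bounded $C^2$ domain, and suppose that $0\in\operatorname{int}F(y)$ for all $y\in K$.*

(i) *There are times $t_n\in[0,T]$ such that*

$$|p_n(t)|\asymp|p_n(0)|\,e^{n(t-t_n)^+}\quad\text{on }[0,T].$$

(ii) *Suppose that, along a subsequence, $y_n\to y$ uniformly and $p_n\rightharpoonup p$ in $L^2$. Then either $\operatorname{ess\,inf}|p|>0$ or $p=0$. In the second case, $-\nabla g(y(T))\in N_K(y(T))$.*

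(iii) *Assume in addition [A3], [S] and $0<\tau<T$. Then $t_n\to\tau$ and, uniformly on $[0,T]$,*

$$\frac1n\log|p_n(t)|\to-\big(T-\max(t,\tau)\big).$$

*Along a subsequence, $p_n/|p_n(0)|$ converges pointwise on $[0,\tau)$ to a function $q$ of bounded variation with $\inf|q|>0$. For the limit process $(y,u)$ of Lemma 2.1 and a.e. $t\in[0,\tau)$,*

$$\langle q,f(y,u)\rangle=\min_{\varphi\in F(y)}\langle q,\varphi\rangle,\qquad\langle q,y'\rangle=\text{const}<0 .$$

Part (ii) shows that, in this class of systems, the limit costate can degenerate only when the terminal state is a stationary point of $g$ on $K$. In the situation of part (iii) it does degenerate, and renormalization recovers a nontrivial minimum condition.

We do not treat points on edges of intermediate dimension, or costs with several minimizers.

## 4. The approximating problems near the terminal arc

Throughout this section we assume [A1]–[A3] and either [S] or [V].

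**Definition 4.1.** Let $0\le s<T$. A sequence of processes $(y_n,u_n)$ of (2), starting anywhere in $K_n$, is *$s$-tight* if each process is optimal for its own initial state and

$$g(y_n(T))\le m_n+e^{-n(T-s)}.$$

Since $0\in F(v)$, we have $m_n\le g(v)$. Hence [A3] gives $y_n(T)\to v$ for every $s$-tight sequence. We fix processes $(\bar y_n,\bar u_n)$ that attain $m_n$. They form a $0$-tight sequence.

### 4.1. Smooth points

Assume [S]. Choose a small compact neighborhood $\Omega\subset O$ of $\gamma([0,T])$ on which the signed distance $b$ to $\partial K$, positive outside $K$, is $C^2$. Put $\nu=\nabla b$ and $\pi(y)=y-b(y)\nu(y)$. We may suppose that $\pi(\Omega)\subset S$, so that $h\ge h_0>0$ on $\pi(\Omega)$.

In $\Omega$ we have $y-\Pi y=b^+\nu$, and (2) is equivalent to

$$b(y)'=\langle\nu,f\rangle-nb^+,\qquad \pi(y)'=D\pi(y)f.\tag{6}$$

If $P_z$ denotes the orthogonal projection onto $T_zS$, then

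$$D\pi(z+\beta\nu(z))=(I+\beta D^2b(z))^{-1}P_z.$$

Compactness gives two facts.

**(a)** For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $z\in\pi(\Omega)$, $|y-z|\le\delta$, $\varphi\in F(y)$ and $\langle\nu(z),\varphi\rangle\ge h(z)-\delta$, then $|\varphi-w(z)|\le\varepsilon$.

**(b)** There is $\kappa>0$ such that, for all $t$, the projection of $F(\gamma(t))$ onto $T_{\gamma(t)}S$ contains the ball of that space with center $a(\gamma(t))$ and radius $\kappa$.

**Proposition 4.2.** *Let $(y_n,u_n)$ be $s$-tight. Then $y_n\to\gamma$ uniformly on $[s,T]$. For each $s'\in(s,T)$, the trajectory $y_n$ stays outside $K$ on $[s',T]$, and $f(y_n,u_n)\to w(\gamma)$ in $L^1(s',T)$.*

*Proof.* It suffices to consider a subsequence with $y_n\to y$ uniformly. Then $y(T)=v$. Let $t_1\in(s,T)$ be such that $y([t_1,T])\subset\operatorname{int}\Omega$.

*Step 1.* We claim that

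$$nb(y_n)\ge h(\pi y_n)-o(1)\quad\text{uniformly on }[t_1,T].\tag{7}$$

Otherwise, along a subsequence, there are $\eta>0$ and $s_n\in[t_1,T]$ such that

$$nb(y_n(s_n))\le h(\pi y_n(s_n))-2\eta.$$

We first show that every $\zeta\in y_n(s_n)+\frac\eta nB$ is reached at time $s_n$ by a trajectory of (2) starting in $K_n$. If $\zeta\in K$, the constant trajectory does this.

If $\zeta\notin K$, we have $0<nb(\zeta)\le h(\pi\zeta)-\eta/2$. Choose $u_0$ with $f(\pi\zeta,u_0)=w(\pi\zeta)$. Solve (2) backwards from $\zeta$ with this constant control, and let $\beta(\sigma)$ be the value of $nb$ at time $s_n-\sigma$.

As long as $0<\beta\le M$ and $\sigma\le n^{-1}\log(4M/\eta)$, the solution stays within $O(1/n)$ of $\zeta$. Hence $\langle\nu,f\rangle\ge h(\pi\zeta)-\eta/4$ along it. By (6), the function $D=h(\pi\zeta)-\eta/4-\beta$ satisfies

$$D(0)\ge\eta/4,\qquad D'\ge nD.$$

So $\beta$ decreases, and it reaches zero within the indicated time. The backward solution has then reached $K\cap O$, where it can rest back to time $0$. This proves that $\zeta$ is reached.

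The nearest point map $\Pi$ is monotone. Therefore the difference $\Delta$ of two solutions of (2) with the same control satisfies $|\Delta|'\ge-(n+L)|\Delta|$. Put

$$\epsilon_n=\frac\eta n e^{-(n+L)(T-s_n)},\qquad \zeta_n=y_n(T)-\epsilon_n\frac{\nabla g(v)}{|\nabla g(v)|}.$$

The backward solution from $\zeta_n$ with control $u_n$ stays within $\eta/n$ of $y_n$ on $[s_n,T]$. By the preceding paragraphs, $\zeta_n$ is thus the endpoint of a trajectory starting in $K_n$. Consequently

$$g(y_n(T))-m_n\ge g(y_n(T))-g(\zeta_n)\ge\tfrac12|\nabla g(v)|\,\epsilon_n\ge\frac cn e^{-(n+L)(T-t_1)}.$$

Since $t_1>s$, this contradicts tightness and proves (7).

*Step 2.* By (7), $b(y_n)>0$ on $[t_1,T]$, so $y$ takes its values in $S$ there. Integrating (6), we obtain

$$\int_{t_1}^T\langle\nu(y_n),f(y_n,u_n)\rangle\,dt=\int_{t_1}^Tnb(y_n)\,dt+O(1/n)\ge\int_{t_1}^Th(y)\,dt-o(1).$$

The first integrand is at most $h(y)+o(1)$, uniformly, so it converges to $h(y)$ in $L^1$. By (a), $f(y_n,u_n)\to w(y)$ in $L^1(t_1,T)$. The second equation in (6) now gives $y'=a(y)$, whence $y=\gamma$ on $[t_1,T]$.

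Let $[s_*,T]$ be the largest subinterval of $[s,T]$ ending at $T$ on which $y=\gamma$. If $s_*>s$, we could choose $t_1\in(s,s_*)$ above, a contradiction. Thus $s_*=s$, and every $t_1\in(s,T)$ is allowed. □

While $y\in\Omega\cap K_n$, the inclusion (3) reads

$$p'=-f_y^\top p+Ap,\qquad A=n\big(\theta\,\nu\nu^\top+b^+D^2b\big).\tag{8}$$

Here $\theta(t)\in[0,1]$, with $\theta=1$ if $b>0$ and $\theta=0$ if $b<0$. Write $\alpha=\langle p,\nu(y)\rangle$ and $\tilde p=p-\alpha\nu(y)$. Since $nb^+\le M$ and $|y'|\le2M$,

$$\alpha'=n\theta\alpha+O(|p|),\qquad\tilde p\,'=O(|p|).\tag{9}$$

**Proposition 4.3.** *Let $(y_n,u_n)$ be $s$-tight, with costates $p_n$, and let $s'\in(s,T)$. Then, uniformly on $[s',T]$ (almost everywhere for the second statement),*

$$\frac{p_n}{|p_n|}\to-\nu(\gamma),\qquad f(y_n,u_n)\to w(\gamma),\qquad|p_n(t)|\asymp e^{-n(T-t)}.$$

*Proof.* The costates do not vanish, because $p_n(T)\to\nabla g(v)\neq0$. Fix $s<s_1<s_2<s'$. By Proposition 4.2, $\theta=1$ on $[s_1,T]$.

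Suppose that, along a subsequence, $|\tilde p_n|\ge\eta|p_n|$ at some time in $[s',T]$, for a fixed $\eta>0$. In the backward time $\sigma$ counted from that instant, (9) shows that $\rho=|\alpha_n|/|\tilde p_n|$ satisfies

$$\frac{d\rho}{d\sigma}\le-n\rho+C(1+\rho)^2,\qquad\rho(0)\le1/\eta.$$

Hence $\rho$ stays below $1/\eta$, and $\rho\le e^{-n\sigma}/\eta+C_\eta/n$.

On $[s_1,s_2]$, the vector $p_n/|p_n|$ is therefore within $o(1)$ of a unit tangent vector at $\gamma(t)$. By (4) and (b),

$$\Big\langle\frac{p_n}{|p_n|},\,f(y_n,u_n)-w(\gamma)\Big\rangle\le-\kappa+o(1)\quad\text{a.e. on }[s_1,s_2].$$

This contradicts the $L^1$ convergence in Proposition 4.2.

Thus $\tilde p_n/|p_n|\to0$ uniformly on $[s',T]$. In particular $\alpha_n$ does not vanish there. It is negative, because $\nabla g(v)=-|\nabla g(v)|\nu(v)$. This proves the first statement. The second follows from (4) and (a). The third follows from $(\log|\alpha_n|)'=n+O(1)$. □

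**Proposition 4.4.** *If $0<\tau<T$ and $0<\delta<T-\tau$, then*

$$V_n(x)-m_n\le Ce^{-n(T-\tau-\delta)}.$$

*Proof.* We build a trajectory from $x$ whose tangential position agrees exactly with that of $\bar y_n$ after time $\tau+\delta$.

*Step 1: the tangential path.* On $[0,\tau]$, use a control which steers (1) to $\gamma(\tau)$. By Lemma 2.1, it steers (2) to a point $\xi_n\to\gamma(\tau)$.

Put $\bar z_n=\pi\bar y_n$. Propositions 4.2 and 4.3, with $s=0$, show that on $[\tau,T]$ we have $b(\bar y_n)>0$, $\bar z_n\to\gamma$ uniformly, and $\bar z_n'\to a(\gamma)$ in $L^\infty$. Define

$$z_n(t)=\pi\Big(\bar z_n(t)+\big(1-\tfrac{t-\tau}{\delta}\big)^+\big(\pi\xi_n-\bar z_n(\tau)\big)\Big),\qquad t\in[\tau,T].$$

This path has the same two convergence properties. It starts at $\pi\xi_n$ and equals $\bar z_n$ on $[\tau+\delta,T]$.

*Step 2: the largest normal velocity.* For $|\beta|\le\beta_0$ and $y=z_n(t)+\beta\nu(z_n(t))$, consider the compact convex set

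$$G_n(t,\beta)=\big\{\big(D\pi(y)\varphi,\langle\nu(y),\varphi\rangle\big)\mid\varphi\in F(y)\big\}\subset T_{z_n(t)}S\times\mathbb R.$$

It is Lipschitz in $\beta$ for the Hausdorff distance, uniformly in $t$ and $n$. If $\beta_0$ is small, (b) implies that its first projection contains the ball of radius $\kappa/2$ about $z_n'(t)$, for a.e. $t$. We may therefore define

$$\phi_n(t,\beta)=\max\{\lambda\mid(z_n'(t),\lambda)\in G_n(t,\beta)\}.$$

If $(z_n'(t)+e,\lambda)\in G_n(t,\beta)$, then

$$\phi_n(t,\beta)\ge\lambda-4M|e|/\kappa.\tag{10}$$

To see this for $e\neq0$, take a convex combination with a point of $G_n(t,\beta)$ whose first component is $z_n'(t)-\frac\kappa2e/|e|$.

By (10), $\phi_n$ is Lipschitz in $\beta$, uniformly in $t$ and $n$. Applying (10) to a velocity close to $w(\gamma(t))$, and decreasing $\beta_0$ if necessary, we also get $h_0/2\le\phi_n\le M$. The function $\phi_n$ is measurable in $t$.

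*Step 3: comparison of the depths.* Solve

$$\beta'=\phi_n(t,\beta)-n\beta^+,\qquad\beta(\tau)=b(\xi_n).$$

Since $b(\xi_n)\to0$, the solution stays in $[-\beta_0,M/n]$ and is positive on $[\tau+\delta,T]$. Select a measurable control attaining the maximum in $\phi_n(t,\beta(t))$. By (6), $y=z_n+\beta\nu(z_n)$ is then a trajectory of (2) with $y(\tau)=\xi_n$.

On $[\tau+\delta,T]$, the function $\bar\beta=b(\bar y_n)$ satisfies $\bar\beta'\le\phi_n(t,\bar\beta)-n\bar\beta$. Gronwall's inequality gives

$$(\bar\beta-\beta)^+(T)\le\frac Mne^{-(n-C)(T-\tau-\delta)}.$$

The points $y(T)$ and $\bar y_n(T)$ are close to $v$ and lie on the same normal line. Near $v$, the cost $g$ decreases in the direction $\nu$. Hence $g(y(T))-m_n\le C(\bar\beta-\beta)^+(T)$. □

### 4.2. Vertices

Assume [V]. Write $\mathcal N=N_K(v)$ and $\ell(q)=\max_{\varphi\in F(v)}\langle q,\varphi\rangle$. The set $Q$ is compact. So is the convex hull $W_0\subset\operatorname{int}\mathcal N$ of all the maximizers that occur in [V].

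Choose $\rho>0$ with $W_0+4\rho B\subset\mathcal N$, and put $W=W_0+\rho B$. By compactness, there is $\eta>0$ such that

$$\langle q,e\rangle\le-\eta|e|\qquad\text{for }q\in Q,\ e\in K-v,\tag{11}$$

$$\varphi\in F(v),\quad d_Q(q)\le\eta,\quad\langle q,\varphi\rangle\ge\ell(q)-\eta\quad\Longrightarrow\quad\varphi\in W.\tag{12}$$

For a process of (2) in $K_n$, set $Y=n(y-v)$ and $Z=n(\Pi y-v)$. Then

$$Y'=n\big(f(y,u)+Z-Y\big),\qquad|f(y,u)-f(v,u)|\le L(M+|Z|)/n.\tag{13}$$

Moreover $|Y-Z|\le M$, and $Z=0$ whenever $Y\in\mathcal N$.

**Lemma 4.5.**

(i) *Suppose that $Y(t_0)\in\mathcal N\cap MB$ and $f(v,u)\in W$ a.e. on $[t_0,T]$. Then $Y\in\mathcal N\cap MB$ on $[t_0,T]$. If $Y(t_0)=\varphi\in W$ and $f(v,u)\equiv\varphi$, then $|Y-\varphi|\le LM/n$ there.*

(ii) *There is $\varepsilon>0$ with the following property. For each $s'>0$ and all large $n$, every trajectory starting in $K_n$ satisfies*

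$$d_W(Y(t))\ge\rho\quad\Longrightarrow\quad\langle q,Y(t)\rangle\le\ell(q)-\varepsilon\qquad(t\in[s',T],\ q\in Q).$$

*Proof.* (i) Solve the first equation in (13) with $Z$ omitted. The solution stays in $MB$. It is a convex combination of $Y(t_0)$ and of values of $f(y,u)$, and these values lie in $W+\frac{LM}nB\subset\mathcal N$. So it stays in $\mathcal N$ and is the true trajectory. The same representation proves the second statement.

(ii) Let $\mu$ be the probability measure on $[0,t]$ proportional to $e^{n\sigma}d\sigma$. Since $|Y(0)|$ and $|Z|$ are $O(n)$, (13) yields, uniformly for $t\ge s'$,

$$Y(t)=\int\big(f(v,u)+Z\big)\,d\mu+O\Big(\frac1n\int|Z|\,d\mu\Big)+o(1).$$

Put $J=\mu\{f(v,u)\notin W\}+\int|Z|\,d\mu$. Convexity of $W$ gives $d_W(Y(t))\le CJ+o(1)$. By (11) and (12),

$$\ell(q)-\langle q,Y(t)\rangle\ge\tfrac\eta2J-o(1).$$

The two estimates together prove (ii). □

**Proposition 4.6.** *Let $(y_n,u_n)$ be $s$-tight, with costates $p_n$, and let $s'\in(s,T)$. On $[s',T]$ we have $d_W(Y_n)<\rho$, $f(v,u_n)\in W$ a.e., and $|p_n(t)|\asymp e^{-n(T-t)}$. In particular, $y_n\to v$ uniformly on $[s,T]$.*

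*Proof.* *Step 1: the terminal state.* Put $q_*=-\nabla g(v)\in Q$. Apply Lemma 4.5(i) to a maximizer $\varphi$ of $\langle q_*,\cdot\rangle$ on $F(v)$, starting at $v+\varphi/n$. This gives $m_n\le g(v)-(\ell(q_*)-o(1))/n$. By tightness,

$$\langle q_*,Y_n(T)\rangle+o(|Y_n(T)|)\ge\ell(q_*)-o(1).$$

By (11), $\langle q_*,Y_n(T)\rangle\le C-\eta|Y_n(T)|$, so $Y_n(T)$ is bounded. Lemma 4.5(ii) now gives $d_W(Y_n(T))<\rho$.

*Step 2: the control.* Let $s_n$ be the last time in $[s',T]$ at which $d_W(Y_n)\ge\rho$. If there is none, put $s_n=s'$. On $[s_n,T]$ we have $Y_n\in W+\rho B\subset\operatorname{int}\mathcal N$, so $\Pi$ is constant near $y_n(t)$. Thus (3) becomes

$$p_n'=-f_y(y_n,u_n)^\top p_n+np_n.$$

Let $q_n$ solve (5) with the control $u_n$. Since $y_n-v=O(1/n)$ on $[s_n,T]$, we obtain there, uniformly,

$$-e^{n(T-t)}p_n(t)=q_n(t)+o(1).$$

This gives the size of $p_n$ on $[s_n,T]$. By (4) and (12), it also gives $f(v,u_n)\in W$ a.e. on that interval.

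*Step 3: a competitor.* It remains to exclude $d_W(Y_n(s_n))\ge\rho$. Suppose that this holds along a subsequence, and let $\varphi_n$ maximize $\langle q_n(s_n),\cdot\rangle$ on $F(v)$.

Define a trajectory $\hat y_n$ starting at $v+\varphi_n/n\in K_n$. Up to time $s_n$ it uses a constant control with $f(v,\cdot)=\varphi_n$. Afterwards it uses $u_n$. By Lemma 4.5, $\hat Y_n$ stays in $\mathcal N\cap MB$, and $\Delta=\hat Y_n-Y_n$ satisfies

$$\langle q_n(s_n),\Delta(s_n)\rangle\ge\varepsilon-o(1).$$

On $[s_n,T]$ we have $\Delta'=(A_n-nI)\Delta$, where $A_n-f_y(v,u_n)\to0$ uniformly. Hence $e^{n(t-s_n)}\Delta$ is bounded, and $e^{n(t-s_n)}\langle q_n,\Delta\rangle$ varies by $o(1)$ on this interval. Since $q_n(T)=-\nabla g(v)$, the mean value theorem gives

$$g(y_n(T))-m_n\ge g(y_n(T))-g(\hat y_n(T))\ge\frac{\varepsilon}{2n}e^{-n(T-s_n)}.$$

As $s_n\ge s'>s$, this contradicts tightness. The last assertion follows because $s'$ is arbitrary and the speeds are bounded. □

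**Proposition 4.7.** *The conclusion of Proposition 4.4 holds under [V].*

*Proof.* By Lemma 2.1, we can steer (2) from $x$ to within $o(1)$ of $v$ at time $\tau$. There is $r>0$ such that $rB\subset F(y)$ near $v$. From time $\tau$ on, choose $f=-r(y-v)/|y-v|$. Convexity of $K$ gives $\langle y-v,y-\Pi y\rangle\ge0$, so $|y-v|'\le-r$. The trajectory therefore reaches $v$ before time $\tau+\delta$, and it can rest there until that time.

On $[\tau+\delta,T]$, use the control $\bar u_n$. By Proposition 4.6 with $s=0$ and Lemma 4.5(i), both $y$ and $\bar y_n$ remain in $v+\mathcal N$. Hence $|y-\bar y_n|'\le-(n-L)|y-\bar y_n|$, and the estimate follows. □

## 5. Proof of the main results

### 5.1. Proof of Theorem 3.1

Propositions 4.4 and 4.7 give

$$\limsup_n\frac1n\log\big(V_n(x)-m_n\big)\le-(T-\tau).$$

For the opposite bound, let $s\in[0,\tau)$. Suppose that $V_n(x)-m_n\le e^{-n(T-s)}$ along a subsequence. Then the optimal processes of $(\mathcal P_n)$ are $s$-tight. By Lemma 2.1 and Proposition 4.2 or 4.6, they have a cluster point which solves (1) and equals $\gamma(s)$ at time $s$. This contradicts the definition of $\tau$, and (i) follows.

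By (i), the optimal processes are $s$-tight for every $s\in(\tau,T)$. Propositions 4.2 and 4.6, together with the bound on the speeds, give (ii). Propositions 4.3 and 4.6 give (iii). □

### 5.2. Proof of Theorem 3.2

If $p_n\equiv0$, then (i) is trivial. If this happens along a subsequence in (ii), then $p=0$ and $\nabla g(y(T))=0$. So we suppose that $p_n\ne0$, and we drop the index $n$ where possible.

Choose $r>0$ with $rB\subset F(y)$ near $K$. Extend $\nu$ from a neighborhood of $\partial K$ to a $C^1$ field on $\mathbb R^N$. Then (8) and (9) hold on all of $[0,T]$, with $A=0$ in the interior of $K$.

*Step 1: two preliminary estimates.* By (9), $|\alpha|'\ge n\theta|\alpha|-C|p|$. Integrating this inequality, and using (8), we obtain

$$\int_0^t|p'|\le C\max_{[0,t]}|p|.\tag{14}$$

Estimates of this type are used in [5, 1].

Next, set $\xi=n(y-\Pi y)$ and

$$H(t)=\min_{\varphi\in F(y)}\langle p,\varphi\rangle-\langle p,\xi\rangle.$$

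This function is Lipschitz, and by (4) it equals $\langle p,y'\rangle$ a.e. We claim that it is constant.

By (4), the derivative of the minimum is $\langle p',f\rangle+\langle p,f_yy'\rangle$ a.e. Hence (8) gives $H'=\langle p,Ay'-\xi'\rangle$. Off $\partial K$ we have $\xi'=Ay'$. At almost every time with $y\in\partial K$, we have $\langle\nu,y'\rangle=0$ and $\xi'=0$, so that $Ay'=0$ too. This proves the claim.

Since $\xi(0)=0$, it follows that

$$r|p(0)|\le-H\le M|p(0)|,\qquad|H|\le2M|p(t)|\quad\text{for all }t.\tag{15}$$

*Step 2: proof of (i).* Put $\Lambda=2M/r$. Let $t_n$ be the first time at which $|p|=\Lambda|p(0)|$, with $t_n=T$ if there is none. By (15),

$$|p(0)|/\Lambda\le|p|\le\Lambda|p(0)|\quad\text{on }[0,t_n].$$

At any time with $|p|\ge\Lambda|p(0)|$, the definition of $H$ gives

$$nb^+\alpha=\min_{\varphi\in F(y)}\langle p,\varphi\rangle-H\le-r|p|+M|p(0)|\le-\tfrac r2|p|.$$

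Since $nb^+\le M$, we conclude that $y\notin K$ and $\alpha\le-|p|/\Lambda$ at such a time. By (8), $|p|'\ge(n\Lambda^{-2}-C)|p|>0$ there. So these properties persist up to time $T$.

If $t_n<T$, then (9) yields, on $[t_n,T]$,

$$(\log|\alpha|)'=n+O(1),\qquad\frac{|\tilde p|}{|\alpha|}\le\Lambda e^{-n(t-t_n)}+\frac Cn.\tag{16}$$

This proves (i).

*Step 3: proof of (ii).* Pass to a further subsequence along which $|p_n(0)|$ converges. Note that $p_n(T)$ is bounded.

If the limit is positive, (i) shows that $|p_n|\asymp1$. By (14) and Helly's theorem, a subsequence converges pointwise. Hence $\operatorname{ess\,inf}|p|>0$.

If the limit is zero, (i) gives $|p_n(t)|\le C|p_n(0)|+Ce^{-n(T-t)}$, so $p=0$. If $\nabla g(y(T))=0$, nothing remains to be proved. Otherwise (i) forces $n(T-t_n)\to\infty$. Then $y_n(T)\notin K$, and (16) shows that $p_n(T)/|p_n(T)|\to-\nu(y(T))$. Thus $-\nabla g(y(T))\in N_K(y(T))$.

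*Step 4: proof of (iii).* Comparing (i) with Theorem 3.1(iii), we get $\limsup t_n\le\tau$.

Suppose that $t_n\le t_*<\tau$ along a subsequence with $y_n\to y$. Since $y(\tau)=\gamma(\tau)$, we can choose $t_1\in(t_*,\tau)$ with $y([t_1,\tau])\subset\operatorname{int}\Omega$. On $[t_1,\tau]$, Step 2 shows that $y_n\notin K$ and that $p_n/|p_n|\to-\nu(y)$ uniformly. By (4) and (a), $f(y_n,u_n)\to w(y)$ there. Hence $y'=a(y)$, and $y(t_1)=\gamma(t_1)$. This contradicts the definition of $\tau$.

So $t_n\to\tau$. Since $|p_n(T)|\to|\nabla g(v)|>0$, the logarithmic limit follows from (i).

Finally, the functions $p_n(\min(t,t_n))/|p_n(0)|$ have norms in $[1/\Lambda,\Lambda]$. By (14), their variations are uniformly bounded. Helly's theorem provides the pointwise limit $q$, and the convergence is also strong in $L^2$.

We can therefore pass to the limit against the weakly convergent sequences $f(y_n,u_n)$ and $y_n'$. From (4) we obtain the minimum condition for $q$. From (15) we obtain that $\langle q,y'\rangle$ is a constant in $[-M,-r]$. □

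**Example 5.1.** The selected trajectory need not reach $v$ as early as possible. Let $K\subset\{y_2\le0\}\subset\mathbb R^2$ be a smooth compact convex set that coincides with this half-plane in $(2T+1)B$. Fix $0<k<1$ and take

$$f(y,u)=(k,0)+u,\quad|u|\le1,\qquad g(y)=\tfrac12y_1^2-y_2,\qquad x=v=0.$$

Resting at the origin is optimal for $(\mathcal P)$. Remark 2.3 applies. On the flat part of the boundary $w=(k,1)$, so

$$\gamma(t)=(-k(T-t),0).$$

Trajectories of (1) stay in $2TB$ and satisfy $y_1'\ge k-1$, with equality only for $u=(-1,0)$. Hence $\tau=kT$, and the time-optimal trajectory is unique.

By Theorem 3.1, the optimal trajectories of $(\mathcal P_n)$ converge to the following motion. It leaves the origin at full speed against the drift, with $u=(-1,0)$, until time $kT$. It then presses against the boundary, with $u=(0,1)$, while the drift carries it back. Moreover,

$$V_n(0)-m_n=e^{-(1-k)Tn+o(n)}.$$
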